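# Label-Only Multicalibration Learns the Causal Predictor from One Environment at Nearly the Rate of Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multicalibration with label-dependent grouping functions is equivalent to invariance, but this equivalence does not say which grouping functions lead to the causal predictor. The choices known to work are built from annotated environments or from the invariant representation itself. We show that a fixed class works without either: high-frequency sinusoids of the label. Suppose that a continuous label has Gaussian noise and influences the covariates through $d$ noisy effects. The mechanism of these effects is an arbitrary smooth curve plus a smooth random perturbation of size $\eta$. Causes and effects may be mixed by any measurable map. We prove that every measurable predictor that is accurate and multicalibrated on the source is close to the causal predictor. We then give a pseudolabelling algorithm that uses one source sample and a least-squares oracle. For any hypothesis class containing the causal predictor, with Rademacher complexity at most $\mathfrak r$, it reaches squared error $\mathrm{poly}(d,1/\eta)\,\mathfrak r^{1-\kappa}$ for any fixed $\kappa>0$. The exponent cannot exceed one, and polynomial dependence on $1/\eta$ is necessary. For other smooth label distributions, the same grouping functions recover the causal mechanism by score matching.

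## 1 Introduction

We study whether a predictor that is robust to concept shift can be learned from a single source distribution. Our tool is multicalibration [2], in the extended form of Wu, Liu, Cui and Wu [1]. It asks that, for every $h$ in a class $\mathcal H$ of grouping functions,
$$\mathbb E[(Y-f(X))\,h(X,Y)\mid f(X)]=0 .$$
Grouping functions of $X$ alone protect against covariate shift [3]. Wu et al. let $h$ depend on the label. They prove that when $\mathcal H$ consists of the density ratios of several environments, multicalibration is equivalent to invariance [4] across them.

The aim of their framework is to reach the causal predictor $\mathbb E[Y\mid\Phi]$, where $\Phi$ collects the causes of $Y$, by a sequence of ordinary regressions. Their algorithm provably does so for jointly Gaussian data, using a grouping class that is defined through the unknown $\Phi$. For data without environment annotations they propose a class based on hard samples, with no recovery guarantee. This leaves open whether any class that a learner can write down in advance leads to the causal predictor.

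There are reasons for doubt. Linear invariant risk minimization can need more environments than there are spurious dimensions, and its nonlinear version can fail even then [5]. Without environments, invariant features are not identifiable in the worst case [6].

We give a positive answer for continuous labels, in the sense of smoothed analysis [8]. The idea is that *the fine digits of a noisy label are almost independent of its causes, but its effects depend on them*. Keep each sample with probability $(1+\cos\omega Y)/2$. For large $\omega$, this creates an environment in which every function of the causes has almost its original mean residual. We prove that no function of $X$, however nonlinear, can exploit the effects of $Y$ and stay equally stable in these environments.

**Our contributions.**

1. We show that multicalibration with respect to $\{\cos\omega y,\sin\omega y:\omega\ge\Omega\}$ forces an accurate predictor to be close to the causal one (Theorem 3.1). The bound holds for all measurable predictors and mixing maps at once. It extends to non-Gaussian and non-additive label noise (Theorem 3.4).

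2. We isolate the reason in a rigidity inequality for randomly perturbed curves (Theorem 4.1). It also gives a sharp smoothness threshold for recognizing the causal mechanism as the most informative smooth one (Theorem 4.2).

3. We give a pseudolabelling algorithm that learns the causal predictor from one environment (Theorem 5.1). For a class of pseudo-dimension $v$, squared error $\epsilon$ takes $v\cdot\mathrm{poly}(d,1/\eta)\cdot\epsilon^{-2-\kappa}$ samples and polynomially many regressions. We know of no earlier polynomial bound for this task under unrestricted nonlinear mixing.

Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Multicalibration with Label-Only Grouping Functions

### 2.1 Setting

Let $\Phi$ collect the non-descendants of a real label $Y$, whether observed or not. The source $P_S$ is generated by
$$\Phi\sim P_\Phi,\qquad Y\mid\Phi\sim p(\cdot\mid\Phi),\qquad X\mid\Phi,Y\sim Q(\cdot\mid\Phi,\gamma(Y)). \tag{1}$$
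Here $\Phi$ and $X$ take values in standard Borel spaces, $Q$ is a Markov kernel, and $\gamma:\mathbb R\to\mathbb R^d$ is the *effect mechanism*. The learner sees only $(X,Y)$. Expectations refer to $P_S$ unless marked otherwise. We write $R_P(f)=\mathbb E_P(Y-f(X))^2$ for the risk and $s^*=\partial_y\log p(y\mid\Phi)$ for the *causal score*.

**Assumption 2.1 (Smooth Noise).** For an integer $q\ge2$ and some $B\ge1$:

1. Each $p(\cdot\mid\varphi)$ is positive and $C^q$. Its derivatives of order at most $q$ are bounded by $B$ in $L^\infty$ and in $L^1$. Also $\mathbb E (s^*)^2<\infty$ and $\Pr(|Y|>t)\le Be^{-t}$.
2. For each $\varphi$ and each measurable $u$ with $|u|\le1$, the map $a\mapsto\int u\,dQ(\cdot\mid\varphi,a)$ is $C^q$, with partial derivatives of order at most $q$ bounded by $B$.

We say that the labels are *Gaussian* if $Y=f^*+\sigma\xi_0$, where $f^*\in[0,1]$ is any measurable function of $\Phi$, $\sigma>0$, and $\xi_0\sim\mathcal N(0,1)$ is independent of $\Phi$. We call $f^*$ the *causal predictor*. Gaussian labels satisfy part 1 for every $q$.

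**Example 2.2.** Let
$$X=G\big(\Phi,\ \gamma(Y)+b(\Phi)+\xi,\ \xi'\big),$$
where $\xi\sim\mathcal N(0,I_d)$ and $\xi'$ are independent noises, and $G$ and $b$ are arbitrary measurable maps. Differentiating the Gaussian density gives part 2 with $B=\sqrt{q!}$. The map $G$ need not be continuous or injective, and it may create any number of further descendants of $Y$.

Some mechanisms make the problem unidentifiable (Proposition 5.2), so we perturb the mechanism slightly.

**Definition 2.3 (Smoothed Mechanism).** Fix $\rho>1$, $\eta\in(0,1]$ and $L\ge1$. Let $\gamma_0$ be any curve whose derivatives of orders $1,\dots,\lceil\rho\rceil$ have Euclidean norm at most $L$. Set
$$\gamma=\gamma_0+\eta\zeta,\qquad \zeta(y)=\int_{-\infty}^y(y-t)^{\rho-1/2}e^{-(y-t)}\,dW(t),$$
where $W$ is a two-sided Brownian motion in $\mathbb R^d$.

The coordinates of $\zeta$ are independent Matérn processes of smoothness $\rho$. Their paths are $C^r$ for every $r<\rho$, and $\rho$ may be arbitrarily large. The perturbation is drawn once, before the data, and the learner never sees it. From now on $\gamma$ is a smoothed mechanism.

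### 2.2 The Grouping Function Class

Following [1], a predictor $f$ is *$\alpha$-approximately multicalibrated* with respect to $\mathcal H$ if
$$\mathbb E\Big[\mathbb E[h(X,Y)(Y-f(X))\mid f(X)]^2\Big]\le\alpha\qquad\text{for all }h\in\mathcal H .$$

**Definition 2.4 (Label-Only Grouping Functions).** For $\Omega\ge3$, let $\mathcal H_\Omega=\{\cos\omega y,\ \sin\omega y:\omega\ge\Omega\}$. Let $\nu$ be the probability measure $\Omega\omega^{-2}d\omega$ on $[\Omega,\infty)$. For an integrable random variable $Z$, define the seminorm
$$V(Z)=\Big(\int\big|\mathbb E[Ze^{i\omega Y}]\big|^2\,\nu(d\omega)\Big)^{1/2}.$$

By Jensen's inequality, $\alpha$-approximate multicalibration with respect to $\mathcal H_\Omega$ implies $V(Y-f)\le\sqrt{2\alpha}$.

Functions of the causes satisfy this constraint almost exactly. If the labels are Gaussian and $f^\circ\in[0,1]$ is a function of $\Phi$, then
$$\big|\mathbb E[(Y-f^\circ)e^{i\omega Y}\mid\Phi]\big|=|f^*-f^\circ+i\sigma^2\omega|\,e^{-\sigma^2\omega^2/2}\le(1+\sigma^2\omega)e^{-\sigma^2\omega^2/2}. \tag{2}$$
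So the multicalibration error of $f^\circ$ decays faster than any power of $\Omega$.

## 3 Multicalibration and Causal Prediction under Concept Shift

We now prove a converse to (2). For $\delta\in(0,1)$ write
$$K=B^2\Big(\frac{2dL\log\Omega}{\eta\delta}\Big)^{C},$$
where $C$ depends only on $\rho$ and $q$, and on $\sigma$ for Gaussian labels.

**Theorem 3.1 (Multicalibration Implies Causal Prediction).** With probability at least $1-\delta$ over $\zeta$, the following holds for every source with Gaussian labels satisfying Assumption 2.1, every $\Omega\ge3$, and every measurable $f:\mathcal X\to[0,1]$:
$$\mathbb E(f-f^*)^2\le R_{P_S}(f)-\sigma^2+K\big(\Omega^{\rho+2}\,V(Y-f)+\Omega^{\rho+1-q}\big). \tag{3}$$
In particular, suppose that $R_{P_S}(f)\le\sigma^2$ and that $f$ is $\alpha$-approximately multicalibrated with respect to $\mathcal H_\Omega$, with $\alpha=\Omega^{-2q-2}$. Then
$$\mathbb E(f-f^*)^2\le3K\,\alpha^{\frac12-\frac{\rho+2}{2q+2}} .$$

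**Remark 3.2.** (1) If $f^*$ is a function of $X$, it meets both conditions for large $\Omega$, by (2). The most accurate multicalibrated predictors therefore converge to $f^*$ whenever $q>\rho+1$. (2) In Example 2.2, $q$ is arbitrary, so the exponent approaches $1/2$. Theorem 3.1 of [1] has the rate $\sqrt\alpha$, but it compares $f$ only with its own post-processings. (3) The mixing map and the predictor may be chosen after seeing $\zeta$.

**Corollary 3.3 (Risk Bound on Unseen Targets).** Suppose that $f^*$ is a function of $X$ and that $f:\mathcal X\to[0,1]$ satisfies $\mathbb E(f-f^*)^2\le\epsilon$. Let the covariate law of a target $P_T$ have density $v$ with respect to that of $P_S$. Then, for every $v_0>0$ and whatever $P_T(Y\mid X)$ is,
$$R_{P_T}(f)^{1/2}\le R_{P_T}(f^*)^{1/2}+\big(v_0\epsilon+P_T(v>v_0)\big)^{1/2}.$$

In Example 2.2 with injective $G$, the corollary covers every replacement of $\gamma$, including a reversal of its sign. The predictor $f^*$ is minimax over these targets. It has risk $\sigma^2$ in each of them, and no predictor does better when $\gamma$ is constant.

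Theorem 3.1 follows from a statement that needs neither Gaussian nor additive noise. Call a measurable $w(x,y)$ a *test function* if it is $C^{q+1}$ in $y$ and $|\partial_y^jw|\le1$ for $0\le j\le q+1$. If $X$ contained no effects of $Y$, integration by parts would give $\mathbb E[\partial_yw+ws^*]=0$. The grouping functions control the failure of this identity.

**Theorem 3.4 (Causal Stein Inequality).** With probability at least $1-\delta$ over $\zeta$, for every source satisfying Assumption 2.1, every $\Omega\ge3$ and every test function $w$,
$$\big|\mathbb E[\partial_yw(X,Y)+w(X,Y)\,s^*]\big|\le K\big(\Omega^{\rho+2}\,V(w)+\Omega^{\rho+1-q}\big).$$

Let $\mathrm{SM}(s)=\mathbb E[s^2+2\partial_ys]$ be the score matching loss [10].

**Corollary 3.5 (Arbitrary Smooth Label Noise).** Let $\mathcal S$ be a class such that $s/B$ is a test function for each $s\in\mathcal S$. Suppose that some $s^\circ\in\mathcal S$ satisfies $s^\circ(X,\cdot)=\partial_y\log p(\cdot\mid\Phi)$ almost surely. Suppose also that the empirical versions $\mathrm{SM}_n$ and $V_n$ are within $\Omega^{1-q}$ of $\mathrm{SM}$ and $V$, uniformly on $\mathcal S$. Let $\hat s$ minimize $\mathrm{SM}_n$ over $\mathcal S$ subject to $V_n(s)\le(B+1)\Omega^{1-q}$. Then, on the event of Theorem 3.4,
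$$\mathbb E(\hat s-s^*)^2\le10BK\,\Omega^{\rho+3-q}.$$

For $q>\rho+3$, a polynomial rate of uniform convergence thus gives a polynomial rate for learning the causal score. The noise may be heteroscedastic and of unknown shape.

## 4 Structure of Smoothed Mechanisms

For a bounded feature $u(X)$, define
$$F_u(y,a)=\mathbb E\Big[p(y\mid\Phi)\int u\,dQ(\cdot\mid\Phi,a)\Big].$$
The function $F_u$ is $C^q$ however irregular $u$ and the mixing map are. Its gradient in $a$ measures how $u$ responds to an intervention on the effects. The data reveal only the restriction of $F_u$ to one curve:
$$F_u(y,\gamma(y))=p_Y(y)\,\mathbb E[u(X)\mid Y=y],$$
where $p_Y$ is the density of $Y$. The seminorm $V(u)$ measures the high-frequency part of this restriction. On a smoothed curve, that part controls all $d$ coordinates of the gradient.

**Theorem 4.1 (Rigidity (informal, see Theorem B.2)).** With high probability, for all $F$ with bounded $C^q$ norm and all scales $\ell$: if $y\mapsto F(y,\gamma(y))$ is within $\epsilon$ of a low-degree polynomial on an interval of length $\ell$, then $|\nabla_aF(y,\gamma(y))|$ is at most about $\ell^{-\rho}(\epsilon+\ell^q)$ there. The hidden factor is polynomial in $d$ and $1/\eta$.

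Letting $\ell\to0$ gives an exact statement. Call a measurable representation $U=U(X)$ *$q$-smooth* if, for every bounded measurable $u$, the signed measure $A\mapsto\mathbb E[u(U)1\{Y\in A\}]$ has a $C^q$ density. Its *score*, if it exists, is the unique square-integrable function $s_U$ of $(U,Y)$ with
$$\mathbb E[u(U)\chi'(Y)]=-\mathbb E[u(U)\chi(Y)s_U]$$
for all such $u$ and all $\chi\in C_c^\infty(\mathbb R)$. Its *Fisher information* is $J(U)=\mathbb E s_U^2$. These notions depend only on the law of $(X,Y)$.

**Theorem 4.2 (Smoothness Threshold).** Under Assumption 2.1, the following hold almost surely over $\zeta$.

1. If $\rho<q$, every $q$-smooth representation has score $s_U=\mathbb E[s^*\mid U,Y]$. Hence $J(U)\le\mathbb E(s^*)^2$, with equality exactly when $s_U=s^*$. If $\Phi$ is a function of $X$, equality is attained, so the law of $(X,Y)$ determines $s^*$.
2. If $\rho>q$, then $X$ itself is $q$-smooth. For $X=(\Phi,\gamma(Y)+\xi)$ with $\xi\sim\mathcal N(0,I_d)$, we have $J(X)>\mathbb E(s^*)^2$, so the conclusion of part 1 fails.

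**Remark 4.3.** The proof of part 1 needs only that $\gamma_0$ has uniformly bounded Hölder regularity of a non-integer order $r\in(1,\rho)$ with $r+q(\rho-r)<q$. Given $1<r<q$, this holds for $\rho$ slightly above $r$. So the conclusion holds after a random $C^r$ translation of *any* such mechanism. This is the sense of "almost every" used in the theory of prevalence [11].

## 5 Fourier-Pseudolabel: An Algorithm for Causal Prediction

Let $\mathcal F\subset[0,1]^{\mathcal X}$ be a hypothesis class, not necessarily convex. As in [1], an oracle $A_{\mathcal F}$ returns a least-squares fit in $\mathcal F$ to any real labels. Let
$$\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{j}\varepsilon_jf(X_j)\Big|$$
be the Rademacher complexity, with independent uniform signs $\varepsilon_j$. Define the kernel $k_\Omega(y)=\int\cos(\omega y)\,\nu(d\omega)$.

Like MC-Pseudolabel [1], the algorithm alternates between building a grouping function from the residuals and regressing on pseudolabels. It needs no level sets, and it averages its iterates.

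> **Algorithm 1: Fourier-Pseudolabel**
>
> **Input:** a sample $(X_j,Y_j)_{j\le n}$, a number $\kappa\in(0,1)$, and a bound $\mathfrak r$ with $\mathfrak R_n(\mathcal F)+n^{-1/2}\le\mathfrak r\le1$.
>
> 1. Set $\Omega=3\mathfrak r^{-\kappa/(4\rho+8)}$, $\lambda=1/\mathfrak r$, $t_{\max}=\lceil2\mathfrak r^{-2}\rceil$ and $f_1=A_{\mathcal F}((X_j,Y_j)_j)$.
> 2. For $t=1,\dots,t_{\max}-1$, with $\tau_t=2/(t+1)$:
>    - Grouping function: $h_t(y)=\frac1n\sum_jk_\Omega(y-Y_j)\,(Y_j-f_t(X_j))$.
>    - Pseudolabels: $\tilde Y_j=f_t(X_j)+\dfrac{Y_j-f_t(X_j)+\lambda h_t(Y_j)}{(1+\lambda)\tau_t}$.
>    - Update: $f_{t+1}=(1-\tau_t)f_t+\tau_tA_{\mathcal F}((X_j,\tilde Y_j)_j)$.
>
> **Output:** $\hat f=f_{t_{\max}}$.

**Theorem 5.1 (Learning the Causal Predictor).** Let the labels be Gaussian, and let Assumption 2.1 hold with $q=\lceil\rho+1+(4\rho+8)/\kappa\rceil$. With probability at least $1-2\delta$ over $\zeta$ and an i.i.d. source sample,
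$$\mathbb E(\hat f-f^*)^2\le\mathbb E(f^\circ-f^*)^2+B^4\Big(\frac{2dL}{\eta\delta}\Big)^{C}\mathfrak r^{1-\kappa}$$
for every $f^\circ\in\mathcal F$ such that $f^\circ(X)$ is almost surely a function of $\Phi$. The constant $C$ depends only on $\rho$, $\kappa$ and $\sigma$. If $f^*\in\mathcal F$, we may take $f^\circ=f^*$.

The algorithm is not given $\Phi$, $\gamma$, $Q$, $d$, $\eta$ or $\sigma$. A class of pseudo-dimension $v$ has $\mathfrak R_n=O(\sqrt{v/n})$, which gives the sample bound in the introduction after rescaling $\kappa$. Corollary 3.3 carries the guarantee to shifted targets.

**Proposition 5.2 (Lower Bounds).** There is $c=c(\rho)>0$ such that the following hold with $\sigma=1$, $d=1$ and $f^*\in\mathcal F$.

1. There are two models and a class with $|\mathcal F|=2$ such that every learner with $n+1\le c/\eta^2$ has expected error $\mathbb E(\hat f-f^*)^2\ge c$ in one of them. At $\eta=0$, the two models give the same law of $(X,Y)$.
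2. For each $n$ there is a class with $\mathfrak R_n(\mathcal F)\le n^{-1/2}$ on which every learner has worst-case expected error at least $cn^{-1/2}$, even when $X$ contains no effects of $Y$.

## 6 Conclusion

For continuous labels and smoothed effect mechanisms, the grouping functions needed for causal prediction can be fixed in advance. One environment suffices, under any measurable mixing, at nearly the Rademacher rate of ordinary regression. It remains open whether the loss $\kappa$ in the exponent can be removed, and whether small classes admit faster rates.

## References

[1] J. Wu, J. Liu, P. Cui, Z. S. Wu. Bridging multicalibration and out-of-distribution generalization beyond covariate shift. arXiv:2406.00661, 2024.

[2] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.

[3] M. Kim, C. Kern, S. Goldwasser, F. Kreuter, O. Reingold. Universal adaptability: target-independent inference that competes with propensity scoring. PNAS, 2022.

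[4] M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

[5] E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. ICLR, 2021.

[6] Y. Lin, S. Zhu, L. Tan, P. Cui. ZIN: when and how to learn invariance without environment partition? NeurIPS, 2022.

[7] L. Yang, C. Scheidegger, X. Shen, P. Bühlmann. Causal robustness from synthetic environments. arXiv:2610.26250, 2026.

[8] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. JACM, 2004.

[9] D. Card, D. Lee, Z. Pei, A. Weber. Inference on causal effects in a generalized regression kink design. Econometrica, 2015.

[10] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. JMLR, 2005.

[11] B. Hunt, T. Sauer, J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. Bull. AMS, 1992.

[12] M. Hairer, N. Pillai. Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. Ann. Probab., 2013.

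[13] P. Friz, A. Shekhar. Doob–Meyer for rough paths. Bull. Inst. Math. Acad. Sinica, 2013.

[14] D. Garber, N. Wolf. Frank–Wolfe with a nearest extreme point oracle. COLT, 2021.

[15] Y. Wald, A. Feder, D. Greenfeld, U. Shalit. On calibration and out-of-domain generalization. NeurIPS, 2021.

[16] Y. Gu, C. Fang, P. Bühlmann, J. Fan. Causality pursuit from heterogeneous environments via neural adversarial invariance learning. arXiv:2405.04715, 2024.

[17] P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf. Nonlinear causal discovery with additive noise models. NeurIPS, 2008.

[18] J. Bodik, V. Chavez-Demoulin. Structural restrictions in local causal discovery: identifying direct causes of a target variable. Biometrika, 2025.

[19] R. Welch, J. Zhang, C. Uhler. Identifiability guarantees for causal disentanglement from purely observational data. NeurIPS, 2024.

[20] Y. Guan, G. Page, B. Reich, M. Ventrucci, S. Yang. A spectral adjustment for spatial confounding. arXiv:2012.11767, 2020.

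[21] A. Datta, M. Stein. Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267, 2025.

[22] S. Berman. Local nondeterminism and local times of Gaussian processes. Indiana Univ. Math. J., 1973.

[23] D. Rothenhäusler, N. Meinshausen, P. Bühlmann, J. Peters. Anchor regression: heterogeneous data meet causality. JRSS B, 2021.

[24] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

[25] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## A Related Work

**Multicalibration and invariance.** Wald et al. [15] relate invariance to calibration in each environment. Wu et al. [1] introduce label-dependent grouping functions, their reading as density ratios, and the pseudolabelling scheme that we adapt. Nonparametric guarantees for invariant prediction, such as [16], use several environments and select among observed variables. Our penalized objective has the form of anchor regression [23], with sinusoids of the label in place of exogenous anchors. Our update is a Frank–Wolfe step with a nearest-point oracle [14].

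**Causal prediction from one distribution.** The closest work is by Yang, Scheidegger, Shen and Bühlmann [7]. Under additive response noise, they create synthetic environments by reweighting the covariates along the prediction. They identify the causal predictor under an additional orthogonality condition and prove a rate. We reweight by the label and impose no structural condition on competing predictors. In exchange we need smooth noise and a smoothed mechanism, so neither result contains the other.

Additive noise models identify causal directions and parent sets among observed variables [17, 18], and latent causal layers under linear mixing [19]. Lin et al. [6] prove worst-case impossibility and note that environments computed from the label break exact invariance. Ours break it too, but only by the amount in (2).

**Identification by roughness.** Regression kink designs [9] identify an effect from a kink in a known treatment rule, assuming that the running variable has a smooth density given the unobserved type. Spatial statistics removes confounding by using an exposure that is rougher than the confounder [20, 21]. In rough path theory, Norris-type lemmas recover the derivative of a controlled path from the roughness of its driver [12, 13]. Theorem B.2 follows the same principle. It treats an unobserved vector-valued curve of any finite smoothness, uniformly over a $C^q$ ball, with polynomial dependence on the dimension. Its probabilistic input is local nondeterminism [22].

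## B Theory

We assume that all suprema below are measurable. We use these standard facts.

- **(F1)** A polynomial $P$ of degree at most $D$ satisfies $\max_{[0,1]}|P'|\le2D^2\max_{[0,1]}|P|$ (Markov).
- **(F2)** A polynomial $P$ of degree at most $q$ in Gaussian variables satisfies $\mathbb EP^4\le9^q(\mathbb EP^2)^2$ [24, Chapter 5].
- **(F3)** For $\epsilon\le1$, any subset of the unit ball of an $N$-dimensional normed space contains an $\epsilon$-net of size at most $(3/\epsilon)^N$.
- **(F4)** The expected uniform deviation of empirical means is at most twice the Rademacher complexity. That complexity is unchanged by taking convex hulls. It grows by a factor of at most $b$ under multipliers bounded by $b$, and at most $2b$ under a $b$-Lipschitz map that fixes $0$ [25, Chapters 4 and 6].

### B.1 Structure of Smoothed Mechanisms

We write $\mu,\mu'$ for multi-indices. At most $(1+d)^q$ of them have order at most $q$.

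**Lemma B.1 (Anti-concentration).** There is $c_q\in(0,1/2]$ with the following property. Let $P$ be a polynomial of degree at most $q$ on $\mathbb R^d$ with $\max_{|\mu|\ge1}|\partial^\mu P(0)|\ge1/2$. Let $Z\sim\mathcal N(z,\tau^2I_d)$, where $\tau\ge\tau_0$ and $\tau_0\in(0,1]$. Then for every $b\in\mathbb R$,
$$\Pr\big(|Z|\le1,\ |P(Z)-b|\le c_q\tau_0^q(1+d)^{-2q}\big)\le1-c_q .$$

*Proof.* If $|z|>1$, the unit ball lies in a half-space not containing $z$, so the probability is at most $1/2$.

Let $|z|\le1$. Expanding $\partial^\mu P$ around $z$ and evaluating at $0$ shows that $|\partial^{\mu'}P(z)|\ge\frac12(1+d)^{-q}$ for some $\mu'$ with $1\le|\mu'|\le q$. Hence $\tilde P(x)=P(z+\tau x)-b$ satisfies
$$|\partial^{\mu'}\tilde P(0)|\ge\tfrac12\tau_0^q(1+d)^{-q}.$$
Expand $\tilde P$ in orthonormal Hermite polynomials. There are at most $(1+d)^q$ terms. Each coefficient is at most the Gaussian $L^2$ norm $\|\tilde P\|_2$, and the derivatives at $0$ of each basis polynomial are bounded in terms of $q$ alone. Therefore $\|\tilde P\|_2\ge c\,\tau_0^q(1+d)^{-2q}$ with $c=c(q)>0$. By (F2) and the Paley–Zygmund inequality, $|\tilde P|>\|\tilde P\|_2/2$ with probability at least $\frac9{16}9^{-q}$. ∎

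Fix a non-integer $r\in(1,\rho)$, and put $\beta=q(\rho-r)$ and $D=q\lfloor r\rfloor$. For each scale $k\ge1$ put
$$\ell=2^{-k},\qquad T=2qk,\qquad m=(q+1)k+D,\qquad\Xi=\frac{2dLk}{\eta\delta}.$$
Here $C$ denotes constants depending only on $q,r,\rho$, and "poly" denotes a factor at most $\Xi^C$. A *cell* is an interval $I=[y_0,y_0+\ell]\subset[-T,T]$ with $y_0\in\ell\mathbb Z$. Given a width $\ell'$, let $\psi(y)=(1-|y|/\ell')_+/\ell'$ and $I'=[y_0+\ell',y_0+\ell-\ell']$.

**Theorem B.2 (Formal Version of Theorem 4.1).** There are a number $L_0\le CdL/\delta$ and deterministic widths $\ell'$, one for each scale, with $\ell^{1+\beta}/\mathrm{poly}\le\ell'\le\ell/2$, such that the following hold with probability at least $1-\delta$.

(a) $|\gamma'(y)|\le L_0(2+|y|)^2$ for all $y$.

(b) Let $F\in C^q(\mathbb R^{1+d})$ have partial derivatives of order at most $q$ bounded by $1$, and let $g(y)=F(y,\gamma(y))$. For every scale, every cell $I$ and every polynomial $\Pi$ of degree less than $m$,
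$$\sup_{y\in I}|\nabla_aF(y,\gamma(y))|\le\mathrm{poly}\cdot\ell^{-r-\beta}\Big(\sup_{I'}|g*\psi-\Pi|+\ell^q\Big).$$

*Proof.* **Step 1: regularity.** For an interval $A$, let $\|\gamma\|_{r,A}$ be the maximum of the numbers $\sup_A|\gamma^{(j)}|$, $1\le j\le\lfloor r\rfloor$, and the $(r-\lfloor r\rfloor)$-Hölder constant of $\gamma^{(\lfloor r\rfloor)}$ on $A$. On unit intervals $\|\gamma_0\|_{r,A}\le L$. This is all we use about $\gamma_0$.

Each coordinate of $\zeta$ is stationary, with spectral density proportional to $(1+\omega^2)^{-\rho-1/2}$. So the increments of its $\lfloor r\rfloor$-th derivative have variance $O(|y-y'|^{2a})$ for every $a<\min(1,\rho-\lfloor r\rfloor)$. Kolmogorov's continuity theorem gives $\mathbb E\|\zeta\|_{r,[0,1]}\le Cd$. By Markov's inequality and a union bound, the event
$$\mathcal E=\big\{\|\gamma\|_{r,[l,l+1]}\le L_0(1+|l|)^2\text{ for all }l\in\mathbb Z\big\}$$
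has probability at least $1-\delta/2$ for $L_0=CdL/\delta\ge1$. This gives (a).

Fix a scale and a cell, and let $L_k=L_0(1+T)^2$. Let $\Gamma$ be the Taylor polynomial of $\gamma$ at $y_0$ of degree $\lfloor r\rfloor$. Define the rescaled remainder
$$Z(t)=\frac{(\gamma-\Gamma)(y_0+\ell t)}{L_k\ell^r},\qquad t\in[0,1].$$
On $\mathcal E$, integrating the Hölder bound gives $|Z|\le1$ and $|Z'|\le1$.

**Step 2: one polynomial.** Let $\mathcal P$ be the space of polynomials $P(t,z)$ on $\mathbb R\times\mathbb R^d$ of degree at most $D$ in $t$ and at most $q$ in $z$, with $P(t,0)=0$. Its dimension $N$ is at most $(D+1)(1+d)^q$. Give it the norm
$$\|P\|=\max_{|\mu|\ge1}\max_{t\in[0,1]}|\partial_z^\mu P(t,0)|.$$
Let $\Lambda=2D^2(1+d)^q$. Summing monomials and using (F1) gives
$$|P|,\ |\partial_tP|,\ |\nabla_zP|\le\Lambda\|P\|\qquad\text{for }t\in[0,1],\ |z|\le1. \tag{4}$$

Take an integer $M\ge16D^2$, to be chosen below, and let $t_j=j/M$. Let $\mathcal G_j$ be generated by the increments of $W$ up to time $y_0+\ell t_j$. The polynomial $\Gamma$ is $\mathcal G_0$-measurable, since derivatives can be taken from the left. Thus $Z(t_j)$ is $\mathcal G_j$-measurable. Given $\mathcal G_{j-1}$, it is Gaussian with covariance $\tau^2I_d$, where
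$$\tau^2=\frac{\eta^2}{L_k^2\ell^{2r}}\int_0^{\ell/M}t^{2\rho-1}e^{-2t}dt\ge\tau_0^2,\qquad\tau_0=\frac{\eta\,\ell^{\rho-r}}{e\sqrt{2\rho}\,L_kM^\rho}.$$
Set $\theta=\frac13c_q\tau_0^q(1+d)^{-2q}$, so that $\theta\le\tau_0\le1/M$.

Suppose $\|P\|=1$. By (F1), some $|\partial_z^\mu P(t,0)|$ is at least $1/2$ on a subinterval of length $1/(4D^2)$. That subinterval contains at least $M/(4D^2)-2\ge M/(8D^2)$ of the points $t_1,\dots,t_{M-1}$. Apply Lemma B.1 conditionally at each such point. For any fixed $b\in\mathbb R^{M-1}$ this gives
$$\Pr\big(|Z(t_j)|\le1\text{ and }|P(t_j,Z(t_j))-b_j|\le3\theta\text{ for }0<j<M\big)\le e^{-c_qM/(8D^2)}. \tag{5}$$

**Step 3: all polynomials.** Call the cell *bad* if $|Z(t_j)|\le1$ for $0<j<M$ and there are $P\in\mathcal P$ with $\|P\|=1$ and a polynomial $\Pi$ of degree less than $m$ such that
$$|P(t_j,Z(t_j))-\Pi(t_j)|\le\theta\qquad\text{for }0<j<M.$$
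In that case the vector $(\Pi(t_j))_j$ has sup norm at most $2\Lambda$, by (4). It also lies in a fixed subspace of dimension at most $m$.

Take a $\theta/\Lambda$-net of the unit sphere of $\mathcal P$ and a $\theta$-net of these vectors. If the cell is bad, the event in (5) occurs for some pair of net points. By (F3),
$$\Pr(\text{the cell is bad})\le(6\Lambda/\theta)^{N+m}e^{-c_qM/(8D^2)}.$$
We have $N+m\le\mathrm{poly}$ and $\log(6\Lambda/\theta)\le C(\Xi+\log M)$. Since $\log M\le2\sqrt M$, some $M\le\mathrm{poly}$ makes this probability at most $\delta4^{-k}/(4T)$. With this choice, $\theta\ge\ell^\beta/\mathrm{poly}$.

There are $2T2^k$ cells at scale $k$. So with probability at least $1-\delta$, the event $\mathcal E$ holds and no cell at any scale is bad. By homogeneity, every cell then satisfies
$$\theta\|P\|\le\max_{0<j<M}|P(t_j,Z(t_j))-\Pi(t_j)|\qquad\text{for all }P\in\mathcal P,\ \deg\Pi<m. \tag{6}$$

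**Step 4: all smooth functions.** Set $\ell'=\ell\theta/(4\Lambda)$. Then $\ell'\le\ell/M$, so the points $y_0+\ell t_j$ with $0<j<M$ lie in $I'$.

Let $F_0$ be the Taylor polynomial of $F$ of degree $q-1$ at $(y_0,\gamma(y_0))$. Over $I$, the point $(y,\gamma(y))$ moves by at most $(1+dL_k)\ell$ in the $1$-norm. Hence, along the curve,
$$|F-F_0|\le\mathrm{poly}\cdot\ell^q,\qquad|\nabla_aF-\nabla_aF_0|\le\mathrm{poly}\cdot\ell^{q-1}. \tag{7}$$
Write
$$F_0\big(y_0+\ell t,\ \Gamma(y_0+\ell t)+L_k\ell^rz\big)=P_0(t)+P(t,z),$$
where $P\in\mathcal P$ and $\deg P_0\le D<m$.

By (4), the function $t\mapsto P(t,Z(t))$ is $2\Lambda\|P\|$-Lipschitz. Averaging it over a window of half-width $\ell'/\ell$ around $t_j$ therefore changes its value by at most $\theta\|P\|/2$. The same averaging turns $P_0$ into a polynomial of no larger degree, which we absorb into $\Pi$. So (6) and (7) give
$$\tfrac12\theta\|P\|\le\sup_{I'}|g*\psi-\Pi|+\mathrm{poly}\cdot\ell^q .$$
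Along the curve, $|\nabla_aF_0|=|\nabla_zP|/(L_k\ell^r)\le\Lambda\|P\|\ell^{-r}$. Combining this with (7) and $\ell^{q-1}\le\ell^{q-r-\beta}$ proves (b). ∎

**Lemma B.3 (Response Function).** Under Assumption 2.1, let $w$ be a test function and put
$$F_w(y,a)=\mathbb E\Big[p(y\mid\Phi)\int w(x,y)\,Q(dx\mid\Phi,a)\Big],\qquad g_w(y)=F_w(y,\gamma(y)).$$
Then $F_w$ is $C^q$, its partial derivatives of order at most $q$ are bounded by $2^qB^2$, and $|\nabla_aF_w(y,a)|\le dB\,p_Y(y)$. For every bounded measurable $\chi$,
$$\int\chi g_w\,dy=\mathbb E[\chi(Y)w],\qquad\int\chi(y)\,(\partial_yF_w)(y,\gamma(y))\,dy=\mathbb E[\chi(Y)(\partial_yw+ws^*)], \tag{8}$$
and both integrals converge absolutely.

*Proof.* For fixed $\varphi$, integration against $Q(\cdot\mid\varphi,a)$ is a linear map of norm at most $B$ from bounded functions of $x$ to $C^q$ functions of $a$. The map $y\mapsto w(\cdot,y)$ is $C^q$ in the sup norm, because $\partial_y^{q+1}w$ is bounded. So the inner integral is $C^q$ in $(y,a)$, with partial derivatives bounded by $B$. Leibniz's rule and dominated convergence give the bounds on $F_w$. Equation (8) follows from (1), the identity $\partial_yp=ps^*$, and Fubini's theorem, since $\int|\partial_yp|\le B$. ∎

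**Proof of Theorem 4.2.** Suppose $\rho<q$, and choose $r$ so close to $\rho$ that $r+\beta<q$. Work on the event of Theorem B.2. Let $U$ be $q$-smooth and let $w=u(U(x))$ with $|u|\le1$. The density $g_w$ is continuous, so it equals its $C^q$ version.

Fix $y$. At every large scale, $y$ lies in a cell. Take $\Pi$ to be the Taylor polynomial of $g_w$ of degree $q-1$ at $y$, convolved with $\psi$. Then $\sup_{I'}|g_w*\psi-\Pi|=O(\ell^q)$ as $k\to\infty$. Theorem B.2, applied to $F_w/(2^qB^2)$, gives
$$|\nabla_aF_w(y,\gamma(y))|=O\big(k^C2^{-k(q-r-\beta)}\big)\to0.$$
By the chain rule, $g_w'(y)=(\partial_yF_w)(y,\gamma(y))$. For $\chi\in C_c^\infty$, equation (8) now gives
$$\mathbb E[u\chi'(Y)]=-\int\chi g_w'=-\mathbb E[u\chi(Y)s^*].$$
Thus $s_U=\mathbb E[s^*\mid U,Y]$, and $\mathbb E(s^*)^2-J(U)=\mathbb E(s^*-s_U)^2$.

If $\Phi$ is a function of $X$, it is $q$-smooth, because $y\mapsto\mathbb E[u(\Phi)p(y\mid\Phi)]$ is $C^q$. Its score is $s^*$. Letting $\delta\to0$ proves part 1.

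If $\rho>q$, then $\gamma$ is $C^q$ almost surely. Every $g_w$ is then $C^q$, so $X$ is $q$-smooth. For $X=(\Phi,\gamma(Y)+\xi)$, differentiating the joint density in $y$ gives $s_X=s^*+\langle\gamma'(Y),\xi\rangle$. Hence $J(X)=\mathbb E(s^*)^2+\mathbb E|\gamma'(Y)|^2$. The last term is finite by Theorem B.2(a). It is positive because $p_Y>0$ and $\gamma$ is almost surely not constant. ∎

### B.2 Multicalibration and Causal Prediction under Concept Shift

**Proof of Theorem 3.4.** Choose $r$ with $\beta\le1/3$, and work on the event of Theorem B.2. Given $\Omega$, take the scale $k$ with $2\Omega\le2^k<4\Omega$. Then $k\le C\log\Omega$.

Write $g=g_w$. By (8), $\|g\|_1\le1$ and $\hat g(\omega):=\int g(y)e^{i\omega y}dy=\mathbb E[we^{i\omega Y}]$. The transform $\hat\psi$ is integrable and bounded by $1$. Fourier inversion therefore gives $g*\psi=g_{\rm lo}+g_{\rm hi}$, where the two terms collect the frequencies $|\omega|<\Omega$ and $|\omega|\ge\Omega$.

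The low-frequency part satisfies $|g_{\rm lo}^{(m)}|\le\Omega^{m+1}$. On any cell, its Taylor polynomial $\Pi$ of degree $m-1$ has error at most
$$\Omega(\Omega\ell)^m\le2^{k-m}\le\ell^q .$$
For the high-frequency part, use Cauchy–Schwarz, Plancherel and $\|\psi'\|_2^2=2/\ell'^3$:
$$|g_{\rm hi}|\le\frac1{2\pi}\Big(\frac{2V(w)^2}{\Omega}\Big)^{1/2}\Big(\frac{4\pi}{\ell'^3}\Big)^{1/2}\le\mathrm{poly}\cdot\Omega^{1+3\beta/2}\,V(w).$$
Apply Theorem B.2(b) to $F_w/(2^qB^2)$. Since $r+1+5\beta/2\le\rho+2$ and $r+\beta\le\rho+1$, we obtain
$$\sup_{|y|\le T}|\nabla_aF_w(y,\gamma(y))|\le B^2\,\mathrm{poly}\cdot\big(\Omega^{\rho+2}V(w)+\Omega^{\rho+1-q}\big). \tag{9}$$

By the chain rule, $g'=\partial_yF_w+\langle\nabla_aF_w,\gamma'\rangle$ along the curve. Both terms are integrable, by Lemma B.3, Theorem B.2(a) and the tail bound on $Y$. Since $g$ is also integrable, $\int g'=0$. Equation (8) with $\chi=1$ gives
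$$\mathbb E[\partial_yw+ws^*]=-\int\langle\nabla_aF_w(y,\gamma(y)),\gamma'(y)\rangle\,dy .$$
The integral over $|y|\le T$ is at most $2TL_0(2+T)^2\le\mathrm{poly}$ times the bound (9). The rest is at most
$$dBL_0\,\mathbb E\big[(2+|Y|)^21\{|Y|>T\}\big]\le CdB^2L_0e^{-T/2}\le B^2\,\mathrm{poly}\cdot\ell^q .$$
Adding the two parts proves the theorem. ∎

**Proof of Theorem 3.1.** For Gaussian labels, $s^*=-\xi_0/\sigma$ and $\mathbb E[f^*\xi_0]=0$. Expanding the square gives
$$\mathbb E(f-f^*)^2=R_{P_S}(f)-\sigma^2-2\sigma^2\,\mathbb E[fs^*].$$
Apply Theorem 3.4 to $w(x,y)=f(x)$. By (2) with $f^\circ=0$,
$$V(f)\le V(Y-f)+V(Y)\le V(Y-f)+C\Omega^{-q-1},$$
where $C$ now also depends on $\sigma$. This proves (3). The last claim follows from $V(Y-f)\le\sqrt{2\alpha}=\sqrt2\,\Omega^{-q-1}$. ∎

**Proof of Corollary 3.3.** Splitting on the event $\{v\le v_0\}$ gives $\mathbb E_{P_T}(f-f^*)^2\le v_0\epsilon+P_T(v>v_0)$. Now use the triangle inequality in $L^2(P_T)$. ∎

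**Proof of Corollary 3.5.** Let $\Delta=\Omega^{1-q}$. Integrating by parts $q-1$ times gives
$$|\mathbb E[s^*e^{i\omega Y}]|=\Big|\mathbb E\int\partial_yp(y\mid\Phi)e^{i\omega y}dy\Big|\le B\omega^{1-q}.$$
So $V(s^\circ)\le B\Delta$, and $s^\circ$ is feasible. It follows that $\mathrm{SM}(\hat s)-\mathrm{SM}(s^\circ)\le2\Delta$ and $V(\hat s)\le3B\Delta$.

Since $\mathbb E[\partial_ys^\circ+(s^\circ)^2]=\mathbb E\int\partial_y^2p\,dy=0$, we have $\mathrm{SM}(s^\circ)=-\mathbb E(s^*)^2$. Therefore
$$\mathbb E(\hat s-s^*)^2=\mathrm{SM}(\hat s)-\mathrm{SM}(s^\circ)-2\,\mathbb E[\partial_y\hat s+\hat ss^*].$$
Theorem 3.4, applied to $\hat s/B$, bounds the right side by $2\Delta+8BK\Omega^{\rho+2}\Delta$. ∎

### B.3 Fourier-Pseudolabel: An Algorithm for Causal Prediction

Let $\mathbb E_n$, $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$ and $V_n$ denote empirical versions. Then
$$V_n(Z)^2=\frac1{n^2}\sum_{j,j'}Z_jZ_{j'}k_\Omega(Y_j-Y_{j'})\le\|Z\|_n^2 .$$
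Define the objective $\mathcal L(f)=\|Y-f\|_n^2+\lambda V_n(Y-f)^2$.

**Lemma B.4 (Optimization).** For every $f^\circ\in\mathcal F$, we have $\mathcal L(\hat f)\le\mathcal L(f^\circ)+4\mathfrak r$.

*Proof.* Let $D_t=Y-f_t+\lambda h_t(Y)$. For any function $v$,
$$\mathcal L(f_t+v)=\mathcal L(f_t)-2\langle D_t,v\rangle_n+\|v\|_n^2+\lambda V_n(v)^2. \tag{10}$$
So for $u\in\mathcal F$,
$$\mathcal L(f_t+\tau_t(u-f_t))\le\mathcal L(f_t)-2\tau_t\langle D_t,u-f_t\rangle_n+(1+\lambda)\tau_t^2\|u-f_t\|_n^2 .$$
Up to a term that does not depend on $u$, the right side equals $(1+\lambda)\tau_t^2\|u-\tilde Y\|_n^2$. The oracle minimizes it, so $\mathcal L(f_{t+1})$ is at most its value at $u=f^\circ$.

By (10), $-2\langle D_t,f^\circ-f_t\rangle_n\le\mathcal L(f^\circ)-\mathcal L(f_t)$. Also $\|f^\circ-f_t\|_n\le1$. Thus $e_t=\mathcal L(f_t)-\mathcal L(f^\circ)$ satisfies
$$e_{t+1}\le(1-\tau_t)e_t+(1+\lambda)\tau_t^2 .$$
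Since $\tau_1=1$, induction gives $e_t\le4(1+\lambda)/t$ for $t\ge2$. At $t=t_{\max}$ this is at most $4\mathfrak r$. ∎

**Lemma B.5 (Uniform Convergence).** For Gaussian labels, with probability at least $1-\delta$ over the sample, every $f\in\mathrm{conv}\,\mathcal F$ satisfies
$$|V_n(Y-f)-V(Y-f)|\le\Delta,\qquad|(\mathbb E_n-\mathbb E)(f^2-2Yf)|\le\Delta,$$
where $\Delta=C\mathfrak r\log(e/\mathfrak r)/\delta$ and $C$ depends only on $\sigma$.

*Proof.* Let $S_\omega=\sup_f|(\mathbb E_n-\mathbb E)[(Y-f)e^{i\omega Y}]|$. The first deviation is at most $(\int S_\omega^2\,d\nu)^{1/2}$. By (F4), the variable $\sup_f|(\mathbb E_n-\mathbb E)[f\cos\omega Y]|$ has mean at most $2\mathfrak r$. By the Efron–Stein inequality, its variance is $O(1/n)$. The same holds for the sine. The term $(\mathbb E_n-\mathbb E)[Ye^{i\omega Y}]$ has second moment at most $\mathbb EY^2/n$. So $\mathbb ES_\omega^2\le C\mathfrak r^2$ for every $\omega$, and the first uniform deviation has mean at most $C\mathfrak r$.

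For the second deviation, (F4) bounds the expected contribution of $f^2$ by $8\mathfrak r$. For the term $Yf$, split according to whether $|Y|$ exceeds $b=1+\sigma\sqrt{2\log(1/\mathfrak r)}$. The bounded part contributes at most $2b\mathfrak r$, by (F4). The rest contributes at most $2\,\mathbb E[|Y|1\{|Y|>b\}]\le C\mathfrak r$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 5.1.** Work on the events of Theorem 3.1 and Lemma B.5. The choices of $\Omega$ and $q$ give
$$\Omega^{\rho+1-q}\le\mathfrak r,\qquad\Omega^{2\rho+4}\le C\mathfrak r^{-\kappa/2}.$$
By (2), $V(Y-f^\circ)\le C\Omega^{-q-1}\le C\mathfrak r$. After enlarging the constant in $\Delta$, we have $V_n(Y-f^\circ)\le2\Delta$.

Put $v=V_n(Y-\hat f)$. Lemmas B.4 and B.5 give
$$R_{P_S}(\hat f)\le R_{P_S}(f^\circ)-\lambda v^2+4\lambda\Delta^2+2\Delta+4\mathfrak r .$$
Since $f^\circ$ is a function of $\Phi$, we have $R_{P_S}(f^\circ)-\sigma^2=\mathbb E(f^\circ-f^*)^2$. Substitute into (3), and use $V(Y-\hat f)\le v+\Delta$:
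$$\mathbb E(\hat f-f^*)^2-\mathbb E(f^\circ-f^*)^2\le\big(K\Omega^{\rho+2}v-\lambda v^2\big)+K\Omega^{\rho+2}\Delta+4\lambda\Delta^2+2\Delta+(K+4)\mathfrak r .$$
The expression in parentheses is at most $K^2\Omega^{2\rho+4}/(4\lambda)$. As $\lambda=1/\mathfrak r$, every term is at most
$$B^4\Big(\frac{2dL}{\eta\delta}\Big)^C\mathfrak r^{1-\kappa/2}\log^C(e/\mathfrak r).$$
The logarithmic factor is $O(\mathfrak r^{-\kappa/2})$, which completes the proof. ∎

**Proof of Proposition 5.2.** We may assume that the learner's output takes values in $[0,1]$.

*Part 1.* Let $\Phi$ be a fair bit, $Y=\Phi+\xi_0$ and $\gamma_0(y)=y-1/2$. Given $(\Phi,Y)$, let $\Psi$ be a bit with log-odds $\gamma(Y)$. In the first model, $X=(\Phi,\Psi)$ and $f^*=X_1$. In the second, $X=(\Psi,\Phi)$ and $f^*=X_2$. Both satisfy Assumption 2.1 for every $q$. Let $\mathcal F$ consist of the two coordinate functions.

The log-odds of $\Phi$ given $Y=y$ equal $y-1/2$. So at $\eta=0$ the two bits are i.i.d. given $Y$, and both models give the same law $P_0$ of $(X,Y)$. Under $P_0$, the two squared errors of any learner sum to at least $c_0=P_0(X_1\ne X_2)/2>0$.

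Bernoulli laws with log-odds $a$ and $a'$ have Kullback–Leibler divergence at most $(a-a')^2/8$. Consider the $n$ samples together with one test point. By Pinsker's inequality, their law in either model has total variation distance at most $C\eta\sqrt{n+1}$ from $P_0^{n+1}$, on average over $\zeta$. The two expected errors therefore sum to at least $c_0-2C\eta\sqrt{n+1}$.

*Part 2.* Let $X=\Phi$ be uniform on $k=\lceil\sqrt n\rceil$ points. Let $\mathcal F$ contain all functions with values in $\{\frac12\pm\frac1{2\sqrt k}\}$. Then
$$\mathfrak R_n(\mathcal F)\le\frac1{2\sqrt n}+\frac1{2\sqrt k}\sqrt{\frac kn}=n^{-1/2}.$$
Flipping one sign of $f^*$ changes the law of the sample by $n/(2k^2)\le1/2$ in Kullback–Leibler divergence, hence by at most $1/2$ in total variation. Under a uniform prior on $\mathcal F$, each sign is therefore estimated wrongly with probability at least $1/4$. A wrong sign costs at least $1/(4k)$ at its point. The expected error is at least $1/(16k)\ge n^{-1/2}/32$. ∎

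## C Limitations

The guarantees hold for smoothed mechanisms, and Proposition 5.2 shows that they cannot hold for all mechanisms. The label must be continuous and finely recorded. It must act on the covariates through finitely many noisy effects, whose mechanism is less smooth than the noise densities. The results therefore say nothing about classification.

The least-squares algorithm is analyzed for Gaussian labels and an exact regression oracle. Other label distributions require score matching. The exponent $C$ grows with $\rho$ and $1/\kappa$, and we have not optimized it. We report no experiments and make no claim about practical sample sizes.
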